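\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\vars}{\mathcal{V}}
\newcommand{\hyp}{\mathsf{hyp}}
\newcommand{\iv}{\mathsf{iv}}
\newcommand{\inc}{\mathcal{I}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Ext}{\mathbf{Ext}}
\newcommand{\HH}{\mathcal{H}}

\title{Beyond Sparse Intersections: Structural Tractability for Global Constraints with Sparse Cutsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Structural restrictions that make constraint satisfaction problems (CSPs) tractable for tables often fail for global constraints. Thorstensen showed that they remain valid if partial assignments can be checked and the shared variables of each constraint are sparse, meaning that every subset of them has polynomially many partial solutions.

We show that it suffices for each constraint to have a sparse \emph{cutset}: a set of variables that meets all cycles through the constraint and contains the shared variables whose domains it cannot filter. We give a Turing reduction to table instances with the same hypergraph. It takes polynomial time if the cutsets are supplied or each lies within boundedly many scopes, and quasi-polynomial or fixed-parameter time in general. We also characterize, under the Exponential Time Hypothesis, the recursively enumerable hypergraph classes on which prescribed mixtures of tables, partial assignment checkers and generalized arc consistency propagators are fixed-parameter tractable. For propagators alone we characterize polynomial time as well, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$.
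\end{abstract}

\section{Introduction}

Constraint solvers owe much of their usefulness to global constraints, whose satisfying assignments are described by an algorithm and need not be listed. The theory of structural tractability, in contrast, is best developed for constraints given as tables. There, bounded fractional hypertree width gives polynomial time~\cite{GM,MarxApprox}, and bounded submodular width gives fixed-parameter tractability~\cite{Marx}. Neither result holds for arbitrary global constraints.

Some work on this gap exploits a particular kind of constraint, such as unions of products and decision diagrams~\cite{CG}, negative constraints~\cite{CCIS,FK}, or constraints that distinguish few classes of assignments~\cite{CJTZ}. Other work assumes only that constraints can answer certain queries, and this is the approach we take. Green and Jefferson~\cite{GJ} gave structural dichotomies for two weak kinds of propagator. For propagators that achieve generalized arc consistency (GAC), they gave one for acyclic structures. Cohen and Jeavons~\cite{CJ} studied when GAC decides an instance without search.

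Our starting point is a theorem of Thorstensen~\cite{T13}, later extended to decompositions into subproblems and to weighted CSP~\cite{T16}. It reduces an instance to a table instance with the same hypergraph, provided that partial assignments can be checked and the instance has \emph{sparse intersections}. The latter condition allows only polynomially many partial solutions on the variables that a constraint shares with the others. It can fail as soon as each variable of one AllDifferent constraint also occurs elsewhere.

We replace the shared variables by a \emph{cutset}, which has to meet the cycles through the constraint and may lie outside its scope. Different constraints may have unrelated cutsets, whose union need not be sparse. Our results are as follows.
\begin{enumerate}
\item Instances with sparse cutsets have a Turing reduction to table instances with the same hypergraph. It is polynomial if the cutsets are supplied (Theorem~\ref{thm:given}) or each lies within boundedly many scopes. In general it can be run in quasi-polynomial time, or in fixed-parameter time (Theorem~\ref{thm:find}). Thorstensen's theorem is the case where each cutset consists of the shared variables. The extension is strict even for Boolean instances, where we assume no more about the constraints than he does.
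\item For recursively enumerable classes of hypergraphs whose hyperedges are marked as tables, checkers or GAC propagators, we determine exactly when the problem is fixed-parameter tractable for all such constraints, assuming the Exponential Time Hypothesis (Theorem~\ref{thm:dich}). This extends Marx's dichotomy for tables~\cite{Marx}.
\item For GAC propagators alone, we characterize polynomial time on all recursively enumerable hypergraph classes, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$ (Theorem~\ref{thm:gac}). To our knowledge, no such classification was known beyond the acyclic case.
\end{enumerate}
Both classifications allow domains of unbounded size. The following problem will illustrate the definitions.

\begin{problem}[Channel assignment with upgrades (CAU)]
Each vertex of a graph has a set of devices. Each edge has a set of calls, and a call uses one device at each end of its edge. The channels admissible for a call depend on which of its two devices are upgraded. Can we upgrade at most $\beta$ devices per vertex and give each call an admissible channel, so that calls on the same edge get different channels?
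\end{problem}

\section{Global Constraints and Filtering}

We use the model of~\cite{T13}, and additionally record for which variables a constraint can handle a restricted domain.

\begin{definition}[CSP instance]
An instance $P=\langle V,C\rangle$ consists of variables $v\in V$, each with an explicitly listed nonempty domain $D(v)$, and constraints $c\in C$. A constraint has a nonempty scope $\vars(c)\subseteq V$ and a description, from which satisfaction by an assignment of the scope can be decided in polynomial time. Every variable lies in some scope. We write $\iv(c)$ for the variables of $c$ that also occur in another constraint.

A \emph{table} is described by the list of its satisfying assignments, or \emph{rows}. An instance consisting of tables is \emph{classic}. The size $|P|$ is the sum of $|V|$, the domain sizes and the description lengths.
\end{definition}

Throughout, $N=|P|$, $n=|V|$, and logarithms are to base two.

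\begin{definition}[Catalogue with domain tests]\label{def:cat}
A \emph{catalogue} is a set $\Gamma$ of constraints together with two polynomial-time algorithms. The first computes for $c\in\Gamma$ a set $F(c)\subseteq\vars(c)$ of \emph{filterable} variables. The second, the \emph{domain test}, receives $c$ and sets $D'(v)\subseteq D(v)$ for $v\in\vars(c)$, where $D'(v)$ is a singleton or all of $D(v)$ whenever $v\notin F(c)$. It decides whether $c$ has a satisfying assignment with values in these sets.
\end{definition}

All our instances are over a fixed catalogue in this sense. Taking $F(c)=\emptyset$ gives exactly the \emph{partial assignment checking} of~\cite{T13}. Variables with at most two values can always be added to $F(c)$. Taking $F(c)=\vars(c)$ amounts to having a polynomial-time GAC propagator~\cite{BHHW}, as is the case for tables and for AllDifferent~\cite{Regin}.

\begin{example}[Encoding CAU]\label{ex:cau}
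Take a Boolean variable for each device and a channel variable for each call. Each vertex gets a constraint allowing at most $\beta$ ones among its devices. Each edge gets an AllDifferent constraint on its calls. Each call gets a ternary table linking it to its two devices. All variables are filterable in all these constraints.
\end{example}

\section{Structural Restrictions}

\begin{definition}[Hypergraph and incidence graph]
The hypergraph $\hyp(P)$ has vertex set $V$ and one hyperedge $\vars(c)$ for each $c\in C$, with repetitions kept. Its \emph{incidence graph} $\inc$ has node set $V\cup C$, and joins $v$ to $c$ when $v\in\vars(c)$. For a class $\HH$ of hypergraphs, $\CSP(\HH,\Ext)$ is the class of classic instances with hypergraph in $\HH$.
\end{definition}

Repeated hyperedges make no difference for classic instances, since tables with the same scope can be intersected. We use the standard width measures only through the following results, in which the parameter is the number of variables. ETH denotes the Exponential Time Hypothesis, which implies $\mathrm{FPT}\neq\mathrm{W}[1]$.

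\begin{theorem}[\cite{Grohe,GM,MarxApprox,Marx}]\label{thm:known}
Let $\HH$ be a class of hypergraphs.
\begin{enumerate}
\item If $\HH$ has bounded fractional hypertree width, then $\CSP(\HH,\Ext)$ is solvable in polynomial time. This holds in particular if there are tree decompositions whose bags are each covered by boundedly many hyperedges.
\item If $\HH$ has bounded submodular width, then $\CSP(\HH,\Ext)$ is in $\mathrm{FPT}$. Under ETH the converse holds for recursively enumerable $\HH$.
\item If $\HH$ is a recursively enumerable class of graphs of unbounded treewidth, then $\CSP(\HH,\Ext)$ is not in $\mathrm{FPT}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

By a \emph{classic oracle} for $P$ we mean an oracle that decides classic instances whose hypergraph is exactly $\hyp(P)$. Running times include writing down the queries.

\section{Properties of Partial Solutions}

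\begin{definition}[Partial solutions]
A \emph{partial solution} on $X\subseteq V$ is an assignment of $X$ whose restriction to $X\cap\vars(c)$ extends to a satisfying assignment of $c$, for every $c$ whose scope meets $X$. We write $S(X)$ for the set of these, and $s(X)=\max_{Y\subseteq X}|S(Y)|$.
\end{definition}

In this notation, a class has \emph{sparse intersections}~\cite{T13} if $s(\iv(c))\le N^a$ for a constant $a$ and all constraints $c$ of all its instances.

We have $|S(\emptyset)|=1$, and restrictions of solutions and of partial solutions are partial solutions. Hence $|S(X\cup Y)|\le|S(X)|\,|S(Y)|$. Equality holds if $X$ and $Y$ are \emph{independent}, meaning that no scope meets both. The next lemma is the enumeration procedure of~\cite{GM,T13} with a cutoff.

\begin{lemma}\label{lem:enum}
Given an ordered set $X\subseteq V$ and $K\ge1$, in time $(NK)^{O(1)}$ we can either list $S(X)$ and find that $|S(X)|\le K$, or list $S(Y)$ for an initial segment $Y$ of $X$ with $|S(Y)|>K$.
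\end{lemma}
\begin{proof}
Add the variables one at a time. Extend each current partial solution by each value of the new variable, and check the result by domain tests. Stop after the first step that produces more than $K$ partial solutions. \qed
\end{proof}

The property we need is that a set of variables can be distributed over separate regions of the instance while being paid for only once.

\begin{definition}[Cells and admissible costs]
A \emph{cell} is a pair $(W,Q)$, where $W\subseteq V$ and $Q$ is a union of connected components of $\inc-W$. A nonnegative function $\varphi$ on the subsets of $V$ is an \emph{admissible cost} if $\varphi(\emptyset)=0$, if $\varphi(X\cup\{v\})\le\varphi(X)+\log N$ for all $X$ and $v$, and if
\begin{equation}\label{eq:adm}
\sum_j\varphi\bigl(W_j\cup(Y\cap Q_j)\bigr)\le\varphi(Y)+\sum_j\varphi(W_j)
\end{equation}
for every $Y\subseteq V$ and every family of cells $(W_j,Q_j)$ with pairwise disjoint $Q_j$.
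\end{definition}

\begin{lemma}\label{lem:product}
For such a family of cells and any sets $Y_j\subseteq W_j\cup(Y\cap Q_j)$,
\begin{equation}\label{eq:prod}
\prod_j|S(Y_j)|\le\Bigl|S\Bigl(\bigcup_j(Y_j\cap Q_j)\Bigr)\Bigr|\cdot\prod_j|S(Y_j\cap W_j)|.
\end{equation}
The union on the right is a subset of $Y$. Consequently $\log s$ is admissible.
\end{lemma}
\begin{proof}
Every constraint containing a variable of $Q_j$ belongs to $Q_j$. The sets $Y_j\cap Q_j$ are therefore pairwise independent, and they lie in $Y$ because $W_j\cap Q_j=\emptyset$. Multiplying the inequalities $|S(Y_j)|\le|S(Y_j\cap Q_j)|\,|S(Y_j\cap W_j)|$ gives~\eqref{eq:prod}. Maximizing over the $Y_j$ gives~\eqref{eq:adm}. The other two conditions are immediate. \qed
\end{proof}

\section{CSP Instances with Sparse Cutsets}

A propagator can deal with any number of neighbours if they restrict its variables independently of one another. The following definition describes the variables that must be fixed for this to happen. It adapts Dechter's cycle cutsets~\cite{Dechter} to a single constraint.

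\begin{definition}[Ears and cutsets]
For $c\in C$, let $G_c$ be the graph on $V$ in which two variables are adjacent if they occur together in a constraint other than $c$. An \emph{ear} of $c$ is either a path in $G_c$ between two distinct variables of $c$, or a single variable of $\iv(c)\setminus F(c)$. A \emph{cutset} for $c$ is a set $Z\subseteq V$ that contains a variable of every ear of $c$.
\end{definition}

\begin{definition}[Sparse cutsets]
A class of instances has \emph{sparse cutsets} if there is a constant $a$ such that every constraint $c$ of every instance has a cutset $Z_c$ with $s(Z_c)\le N^a$. It has \emph{local} sparse cutsets if, for some constant $r$, each such $Z_c$ can be chosen within the union of at most $r$ scopes.
\end{definition}

Every ear of $c$ starts in $\iv(c)$, so $\iv(c)$ is a cutset. A class with sparse intersections thus has local sparse cutsets, with $r=1$.

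The difficulty in using cutsets is that they may cross. If we assign one cutset and recurse, then assigned variables accumulate. If we merge the region around one constraint, we may swallow variables that another constraint needs for its cutset. The next lemma shows that some constraint always has a cheaply bounded region that no cutset enters. Its first phase resembles the recursive splitting used to approximate treewidth~\cite{RS}.

\begin{lemma}[Isolation]\label{lem:iso}
Given a nonempty set $U\subseteq C$ and cutsets $Z_f$ for $f\in U$, we can compute in polynomial time sets $W_e\subseteq\bigcup_{f\in U}(Z_f\cup\vars(f))$, for $e\in U$, with the following properties.
\begin{enumerate}
\item The component of $\inc-W_e$ containing $e$ contains no other member of $U$, and no variable of any $Z_f$ with $f\in U$.
\item If $\varphi$ is admissible and $\varphi(Z_f)\le k$ for all $f\in U$, then $\varphi(W_e)\le3k+2\log N$ for some $e$.
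\item Given $K\ge1$ and sets $Y_e\subseteq W_e$ with $|S(Y_e)|>K^3N^2$ for all $e\in U$, we can compute in polynomial time at most $3|U|$ sets, each contained in some $Z_f$, one of which has more than $K$ partial solutions.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u=|U|$. We maintain a family of cells $(W,Q)$ whose sets $Q$ are disjoint, each meet $U$, and together contain $U$. We start with $(\emptyset,V\cup C)$ and track the total cost $\sum\varphi(W)$, initially zero. The construction itself does not use $\varphi$.

\emph{Splitting.} Suppose that a cell $(W,Q)$ has distinct $e,f\in U\cap Q$. The component of $\inc-Z_e-e$ containing $f$ has at most one variable of $e$, since a path between two of them would give an ear avoiding $Z_e$. Let $Z$ consist of $Z_e$ and this variable, if it exists. Then $Z$ separates $e$ from $f$ in $\inc$. Let $A_1$ be the component of $\inc-Z$ containing $e$, and let $A_2$ be the union of the others. Replace $(W,Q)$ by
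\[
\bigl(Z\cup(W\cap A_i),\;Q\cap A_i\bigr),\qquad i=1,2.
\]
These are cells, because a neighbour of $Q\cap A_i$ lies in both $Q\cup W$ and $A_i\cup Z$. Apply~\eqref{eq:adm} to the cells $(Z,A_1),(Z,A_2)$ with $Y=W$. It shows that the total cost grows by at most $2\varphi(Z)\le2k+2\log N$. After $u-1$ splits, each cell has exactly one member of $U$.

\emph{Trimming.} For each $f\in U$ in turn, replace every cell $(W,Q)$ by the cell $(W\cup(Z_f\cap Q),\,Q\setminus Z_f)$. By~\eqref{eq:adm}, each of these $u$ steps adds at most $k$ to the total cost.

Let $(W_e,Q_e)$ be the final cell of $e$. The component in property 1 lies in $Q_e$, which proves that property. The total cost is at most $u(3k+2\log N)$, so property 2 follows by averaging.

For property 3, undo the steps in reverse order. Keep one subset of $W$ for each current cell $(W,Q)$, starting with the sets $Y_e$, and apply~\eqref{eq:prod} wherever we applied~\eqref{eq:adm}. Undoing a trimming step gives subsets for the earlier cells and sets aside one subset of $Z_f$. Undoing a split gives a subset of the earlier $W$ and sets aside two subsets of $Z$. At the end the only set kept is empty. Thus $\prod_e|S(Y_e)|$ is at most the product of the numbers of partial solutions of the sets put aside.

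From each subset of a set $Z$, remove the one variable that may have been added to $Z_e$. This loses at most a factor $N$ each time. If all the resulting sets had at most $K$ partial solutions, we would get $\prod_e|S(Y_e)|\le(KN)^{2(u-1)}K^u\le(K^3N^2)^u$, a contradiction. \qed
\end{proof}

We now tabulate the isolated regions one after another.

\begin{lemma}[Elimination]\label{lem:elim}
Let cutsets $Z_c$ be given for all $c\in C$. Suppose that a subroutine, given a nonempty $U\subseteq C$ and the sets of Lemma~\ref{lem:iso}, returns some $e\in U$ together with the list $S(W_e)$, of length at most $T$. Then, with a classic oracle, we can decide $P$ using at most $|C|$ calls to the subroutine and additional time $(NT)^{O(1)}$.
\end{lemma}
\begin{proof}
We maintain a set $U$, initially $C$, and a partition of $C\setminus U$ into \emph{blocks}. A block $B$ has a set $J_B$ of \emph{hidden} variables. The other variables of its constraints form its \emph{interface} $Y_B$. It also has a table $T_B$ on $Y_B$ with at most $T$ rows. The invariants are:
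\begin{enumerate}
\item[(a)] $B\cup J_B$ is connected in $\inc$, and variables of $J_B$ occur only in constraints of $B$;
\item[(b)] $J_B\cap Z_f=\emptyset$ for every $f\in U$;
\item[(c)] every row of $T_B$ extends to $J_B$ so as to satisfy all of $B$, and every solution of $P$ restricts to a row of $T_B$.
\end{enumerate}

\emph{Encoding blocks.} A collection of blocks can be encoded on its original scopes. Give each hidden variable of $B$ the domain $T_B$. For $c\in B$, take one row for each $\rho\in T_B$, giving the value $\rho$ to the hidden variables of $c$ and the value $\rho(v)$ to each interface variable $v$ of $c$. By (a), these tables force one common $\rho$ throughout the block. So the encoding is satisfiable exactly when the tables $T_B$ have a common solution. If some $T_B$ is empty, we know the answer without a query.

\emph{One round.} Obtain $e$ and $S(W_e)$ from the subroutine. Let $B$ and $J$ be the constraints and variables in the component of $\inc-W_e$ containing $e$. Let $Y\subseteq W_e$ be the remaining variables of the constraints in $B$. Call the components of $\inc[B\cup J]-e$ \emph{petals}. Each petal $A$ contains a variable $v_A$ of $e$, by connectivity. It contains only one, since $J\cap Z_e=\emptyset$.

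By (a) and (b), no hidden variable lies in $Z_f\cup\vars(f)$ for any $f\in U$, so none lies in $W_e$. Hence each old block that meets $B$ lies, with its hidden variables, inside one petal. Since $B\cap U=\{e\}$, these blocks contain all the constraints of the petals.

For each restriction $\theta$ to $Y$ of a member of $S(W_e)$, define sets $D'(v)$ for the variables of $e$ as follows.
\begin{itemize}
\item If $v\in Y$, let $D'(v)=\{\theta(v)\}$.
\item If the petal $A$ has no constraints, let $D'(v_A)=D(v_A)$.
\item Otherwise $v_A\in\iv(e)\setminus Z_e$, so $v_A\in F(e)$. Let $D'(v_A)$ consist of the values $a$ for which the tables of the blocks in $A$ have a common solution that agrees with $\theta$ and gives $v_A$ the value $a$.
\end{itemize}

In the last case, one oracle query decides whether $a\in D'(v_A)$. Keep only the rows that agree with $\theta$ and $a$, and encode the blocks in $A$. Fix $v_A$ to $a$, the variables of $Y$ according to $\theta$, and all other variables outside $A$ to a dummy value. A constraint outside $A$ has no variable in $A$, except that $e$ has $v_A$. All its variables are therefore fixed, and we replace it by the corresponding one-row table. The query has hypergraph $\hyp(P)$ and size $(NT)^{O(1)}$.

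Put $\theta$ into $T_B$ if the domain test for $e$ accepts the sets $D'(v)$. In that case, take a satisfying assignment of $e$ within these sets. Different petals have no variables in common, and their constraints share only variables of $Y$. So we can combine this assignment and $\theta$ with a common solution for each petal, and then extend to the old hidden variables by (a) and (c). Thus $\theta$ extends to satisfy $B$. Conversely, if $\sigma$ solves $P$, then $\theta=\sigma|_Y$ is among the assignments considered. By (c), $\sigma(v)\in D'(v)$ for every variable $v$ of $e$, so $\theta$ is accepted.

Replace the old blocks inside $B$ by the block $B$, with $J_B=J$, and remove $e$ from $U$. We have verified (c). Invariant (a) holds by construction, and (b) follows from property 1 of Lemma~\ref{lem:iso}.

When $U$ is empty, encode all blocks together. This gives a classic instance with hypergraph $\hyp(P)$, which by (a) and (c) is satisfiable exactly when $P$ is. \qed
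\end{proof}

\begin{theorem}\label{thm:given}
Given $P$, a cutset $Z_c$ for every constraint and an integer $K\ge1$, an algorithm with a classic oracle can, in time $(NK)^{O(1)}$, either decide $P$ or \emph{reject} some $Z_c$ by listing $S(Y)$ for a set $Y\subseteq Z_c$ with $|S(Y)|>K$. In particular, it decides $P$ whenever $s(Z_c)\le K$ for all $c$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:elim} with $T=K^3N^2$. As the subroutine, apply Lemma~\ref{lem:enum} with cutoff $T$ to every $W_e$. If some run stays within the cutoff, continue with that $e$. Otherwise we have the sets required by property 3 of Lemma~\ref{lem:iso}. Apply Lemma~\ref{lem:enum} with cutoff $K$ to each set that this property produces. One of these runs exceeds the cutoff and gives a rejection. \qed
\end{proof}

If $Z_c=\iv(c)$ for all $c$, then no petal contains a constraint, and only the final query is made. So we recover the reduction to a single classic instance proved in~\cite{T13}. For other cutsets the reduction generally makes several queries.

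\section{Finding Cutsets}

We do not need to compute $s$ in order to find usable cutsets. We propose cutsets to the algorithm of Theorem~\ref{thm:given} and learn from its rejections, using multiplicative updates in the manner of Littlestone's Winnow~\cite{Littlestone}.

For weights $x\colon V\to\mathbb Q_{\ge0}$, the \emph{length} of a path is the sum of the weights of all its variables. We call $x$ a \emph{fractional cutset} for $c$ if every ear of $c$ has length at least one. A variable has \emph{scale} $i\in\mathbb Z$ if $2^{-i-1}<x(v)\le2^{-i}$. The next lemma is the usual rounding by distances for multiway cuts, cf.~\cite{GVY}.

\begin{lemma}\label{lem:level}
Let $x$ be a fractional cutset for $c$. Let $d(v)$ be the least length of a path in $G_c$ from a variable of $c$ to $v$. For variables with $d(v)<\infty$, put $d^-(v)=d(v)-x(v)$.
\begin{enumerate}
\item If two such variables share a scope, their intervals $[d^-(v),d(v)]$ intersect.
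\item For $0<t\le1/2$, the set $Z(t)=\{v\mid d^-(v)<t\le d(v)\}$ is a cutset for $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $d^-(v)=0$ on $\vars(c)$, and $d^-(v)\le d(u)$ whenever $u,v$ are adjacent in $G_c$. This gives the first claim.

Suppose that an ear $v_0,\ldots,v_q$ avoids $Z(t)$. Induction along the ear gives $d(v_i)<t$ for all $i$. If $q=0$, this contradicts $x(v_0)\ge1$. Otherwise choose for each $v_i$ a variable $a_i$ of $c$ joined to it by a path of length less than $t$, with $a_0=v_0$ and $a_q=v_q$. Then $a_i\neq a_{i+1}$ for some $i$. Joining the two paths gives a walk that contains an ear of length less than $2t\le1$, a contradiction. \qed
\end{proof}

In the second part of the next theorem we lose a factor equal to the number of scales. A similar loss occurs when Korchemna et al.~\cite{KLSSX} round separators to approximate fractional hypertree width.

\begin{theorem}\label{thm:find}
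Suppose we are given $P$ and an integer $M\ge2$ such that every constraint has a cutset $Z^*$ with $s(Z^*)\le M$. Without being given these cutsets, an algorithm with a classic oracle can decide $P$ in each of the following times:
\begin{enumerate}
\item $(NM)^{O(r)}$, if each $Z^*$ lies in the union of at most $r$ scopes, for a given $r\ge1$;
\item $N^{O(1)}M^{O(1+\log n)}$;
\item $2^{O(n)}(NM)^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 3, run Lemma~\ref{lem:enum} with cutoff $M$ on every subset of $V$. We have $s(Z)\le M$ exactly when the runs on all subsets of $Z$ stay within the cutoff. So we can find suitable cutsets by exhaustive search and apply Theorem~\ref{thm:given}.

For parts 1 and 2, we give each constraint $c$ a procedure that proposes cutsets. We run Theorem~\ref{thm:given} on the current proposals. After a rejection we replace the rejected proposal and start again. Any decision returned is correct, so it suffices to bound the work of the procedures.

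Fix $c$ and its unknown cutset $Z^*$, and assume for now that we know a set $R\supseteq Z^*$. Let $\eta=1/(2r)$ for part 1 and $\eta=1/32$ for part 2, and put $K_0=M^{8/\eta}$. Start with weights $x=1$ on $R$ and $x=0$ elsewhere. We use two updates, and track
\[
\Sigma=\sum_{v\in R}x(v)\qquad\text{and}\qquad\Pi=\sum_{v\in Z^*}\log x(v).
\]

\emph{Promotion.} If some ear has length less than one, double all weights on it. Such an ear can be found by shortest path computations. This increases $\Sigma$ by less than one. It increases $\Pi$ by at least one, since the ear meets $Z^*$. No weight ever exceeds two.

\emph{Demotion.} This update takes pairwise independent sets $Y_j\subseteq R$, and lists $L_j\subseteq S(Y_j)$, such that
\begin{equation}\label{eq:demote}
|L_j|>K_0\quad\text{for all }j,\qquad\sum_j\min_{v\in Y_j}x(v)\ge\eta.
\end{equation}
Order $Y_j$ and draw $\theta$ uniformly from $L_j$. For $v\in Y_j$, let $h(v)$ be the entropy of $\theta(v)$ conditioned on the earlier values, divided by $\log|L_j|$. By the chain rule, $h$ sums to one on $Y_j$. Since conditioning does not increase entropy, its sum on $Y_j\cap Z^*$ is at most $\log|S(Y_j\cap Z^*)|/\log K_0$. By independence, its sum over all the sets $Y_j\cap Z^*$ is at most $\log M/\log K_0=\eta/8$.

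By approximating logarithms, compute rationals $y(v)\ge0$ with $O(\log n)$ bits such that $h(v)-1/(2n)\le y(v)\le h(v)$. Multiply $x(v)$ by $1-y(v)/2$. As $y$ sums to at least $1/2$ on each $Y_j$, this decreases $\Sigma$ by at least $\eta/4$. As $\log(1-y/2)\ge-y$ on $[0,1]$, it decreases $\Pi$ by at most $\eta/8$.

Initially $\Sigma\le n$ and $\Pi=0$, and we always have $\Sigma\ge0$ and $\Pi\le n$. After $p$ promotions and $q$ demotions, therefore, $q\eta/4\le n+p$ and $p-q\eta/8\le n$. Hence
\begin{equation}\label{eq:bounds}
p\le3n\qquad\text{and}\qquad q\le16n/\eta.
\end{equation}
In particular the weights keep polynomial bit length. The procedure promotes until $x$ is a fractional cutset, and then makes proposals as follows.

\emph{Part 1.} Let $R$ be a union of at most $r$ scopes, and use $K=K_0$ in Theorem~\ref{thm:given}. Propose $Z=\{v\mid x(v)\ge\eta\}$. To see that this is a cutset, suppose that some ear avoids it, and take one with the fewest variables. It has at most two variables in any scope, as otherwise it could be shortened. So it has at most $2r$ variables in $R$, and length less than one, a contradiction.

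A rejection of $Z$ gives a single set satisfying~\eqref{eq:demote}, and we demote. We try the at most $|C|^r$ choices of $R$ in turn, abandoning a choice as soon as~\eqref{eq:bounds} fails. A choice containing $Z^*$ is never abandoned. So there are $N^{O(r)}$ rejections in total.

\emph{Part 2.} Let $R=V$, $\lambda=\lfloor\log n\rfloor+3$ and $K=K_0^\lambda$. Put $x'(v)=2x(v)$ if $x(v)\ge1/(2n)$, and $x'(v)=0$ otherwise. Then $x'$ is a fractional cutset. Its nonzero values lie in $[1/n,4]$, so they have at most $\lambda$ scales. Propose in turn the at most $2n+1$ distinct sets $Z(t)$ that Lemma~\ref{lem:level} gives for $x'$.

Suppose that all are rejected. The $j$th rejection lists more than $K_0^\lambda$ assignments. So for one scale, their projection $L_j$ onto the set $Y_j$ of their variables of that scale has more than $K_0$ members. Let $I_j$ be the union of the intervals $[d^-(v),d(v)]$ for $v\in Y_j$. Each of these contains every $t$ for which $Z(t)$ is the $j$th proposal. Hence $I_j$ is a closed interval of length at most $4\min_{Y_j}x'=8\min_{Y_j}x$, and the $I_j$ together cover $(0,1/2]$.

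Take a minimal subcover and order it from left to right. The intervals in odd positions are pairwise disjoint, as are those in even positions, and one of these two families has total length at least $1/4$. The corresponding sets $Y_j$ are pairwise independent by Lemma~\ref{lem:level}, and they satisfy~\eqref{eq:demote}. So we can demote. By~\eqref{eq:bounds}, each constraint has $O(n^2)$ proposals rejected. \qed
\end{proof}

Replacing the oracle by an algorithm lifts structural restrictions.

\begin{corollary}\label{cor:lift}
Let $\mathcal P$ be a class of instances with sparse cutsets, over a catalogue as in Definition~\ref{def:cat}, whose hypergraphs lie in $\HH$.
\begin{enumerate}
\item If $\CSP(\HH,\Ext)$ is in $\mathrm{FPT}$ parameterized by $|V|$, then so is $\mathcal P$.
\item If $\CSP(\HH,\Ext)$ is solvable in polynomial time, then $\mathcal P$ is solvable in time $N^{O(\log N)}$. It is solvable in polynomial time if the sparse cutsets are local or are supplied with the instance.
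\end{enumerate}
\end{corollary}

\subsection{Applying Corollary~\ref{cor:lift} to CAU}

The encoding in Example~\ref{ex:cau} does not have sparse intersections. If an edge has $q$ calls and $q$ channels, all admissible, then the shared variables of its AllDifferent constraint have $q!$ partial solutions.

For fixed $\beta$ it does have local sparse cutsets. For a table or a vertex constraint, take its own scope. For the AllDifferent constraint of an edge, take the devices at the two ends. This set contains the second variable of every ear, lies in two scopes, and satisfies $s(Z)\le(N+1)^{2\beta}$.

Suppose that the graph has treewidth $k$. In a tree decomposition of it, replace each vertex by its devices. For each edge, attach a bag consisting of its calls and the devices at its ends. Every bag is then covered by at most $\max(k+1,3)$ scopes. So CAU is solvable in polynomial time for fixed $k$ and $\beta$.

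The same argument applies if there are two channels and each edge must use both equally often. An edge with $2q$ calls can then have $\binom{2q}{q}$ partial solutions. All variables are Boolean, so partial assignment checking alone makes them filterable. Thus Corollary~\ref{cor:lift} covers strictly more than~\cite{T13}, even under the same assumption on the catalogue.

\section{Tables and Propagators}

We now show that ears account for all the additional difficulty of global constraints, when only the hypergraph and the kind of each constraint are restricted.

\begin{definition}[Typed hypergraph]
In a \emph{typed hypergraph}, each hyperedge is marked as a \emph{table}, as \emph{propagated} or as \emph{checked}. An instance with this hypergraph \emph{fits} the typing if table hyperedges carry tables and propagated hyperedges carry constraints whose variables are all filterable. Ears are defined with $F(c)=\emptyset$ for checked hyperedges and $F(c)=\vars(c)$ otherwise.

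For a class $\HH$ of typed hypergraphs, $\CSP(\HH,\Gamma)$ consists of the instances over $\Gamma$, each given with a member of $\HH$ that it fits. The parameter is $|V|+|C|$.
\end{definition}

\begin{definition}[Ear width]
Let $\mathcal T$ consist of the table hyperedges and all singletons $\{v\}$. For a hyperedge $c$ that is not a table, let $\tau(c)$ be the least total weight of a function $\gamma\colon\mathcal T\to\mathbb Q_{\ge0}$ for which $x(v)=\sum_{E\ni v}\gamma(E)$ is a fractional cutset for $c$. The \emph{ear width} is the largest $\tau(c)$, or zero if all hyperedges are tables.
\end{definition}

The next proof adapts two techniques of Marx~\cite[Sections 4 and 5]{Marx}: splitting relations into nearly uniform parts, and rounding a fractional separator along an order by scales. We use them to obtain a second admissible cost.

\begin{lemma}\label{lem:upper}
There is a computable function $g$ such that an instance fitting a typed hypergraph $H$ of ear width at most $w$, where $w\ge1$, can be decided with a classic oracle in time $g(H)N^{O(w)}$.
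\end{lemma}
\begin{proof}
In this proof, tables are the constraints on table hyperedges.

\emph{Orders.} For each non-table $c$, take optimal $\gamma$ and $x$, and define $d$ and $Z(t)$ by Lemma~\ref{lem:level}. Call $v$ \emph{active} if $x(v)>0$ and $d(v)<\infty$. The \emph{slot} of an active variable of scale $i$ is $\lfloor2^id(v)\rfloor$. Let $<_c$ order the active variables by increasing scale, with even slots before odd slots within each scale. Break ties arbitrarily, and put the inactive variables last. For a table $c$, let $<_c$ be any order of $V$.

For non-table $c$, a \emph{chain} is a $<_c$-increasing sequence of active variables in which consecutive members share a scope. Let $\widehat Z(t)$ be the set of first members of chains that end in $Z(t)$. It contains $Z(t)$, so it is a cutset. With each variable, it contains all earlier variables that share a scope with it.

By Lemma~\ref{lem:level}, a step of a chain from a variable of scale $j$ changes $d$ by at most $2^{-j}$. The members of scale $j$ therefore occupy a single slot, or an even slot followed by an adjacent odd slot. So $d$ varies by at most $2\cdot2^{-j}$ among them. The step to a later scale, or from the last member to $t$, adds at most $2^{-j}$. If $v\in\widehat Z(t)$ has scale $i$, it follows that $|d(v)-t|\le3\sum_{j\ge i}2^{-j}<12x(v)$. For $t$ uniform in $(0,1/2]$, this gives
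\begin{equation}\label{eq:prob}
\Pr[v\in\widehat Z(t)]\le48x(v).
\end{equation}

\emph{Splitting the tables.} We may assume that tables are nonempty and have no repeated rows. Consider a table whose variables are $v_1,\ldots,v_m$ in one of the orders $<_c$. For a row $\rho$, let $n_i$ count the rows that agree with $\rho$ on $v_1,\ldots,v_i$. Give $\rho$ the signature $(a_0,\ldots,a_m)$, where $a_i=\lfloor\log n_i\rfloor$. Among rows of one signature, fixed values of $v_1,\ldots,v_{i-1}$ admit at most $2^{a_{i-1}-a_i+1}$ values of $v_i$. The logarithms of these bounds sum to at most $\Lambda=\log N+n$.

Partition each table according to its signatures for all the orders. Choosing one part of every table gives a subinstance, and $P$ is satisfiable exactly when some subinstance is. There are at most $(1+\log N)^{n|C|^2}\le g_1(H)N$ subinstances, for a computable $g_1$. Fix one of them.

\emph{The cost.} For $v\notin A\subseteq V$ and a table containing $v$, consider the largest number of values that $v$ takes in a set of rows that agree on their variables in $A$. Let $\delta(v\mid A)$ be the logarithm of the minimum of these numbers and $|D(v)|$. It is nonnegative, does not increase as $A$ grows, and depends only on the members of $A$ that share a table with $v$. Define
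\[
\psi(X)=\min\sum_i\delta(v_i\mid\{v_1,\ldots,v_{i-1}\}),
\]
where the minimum is over all orders $v_1,v_2,\ldots$ of $X$. Every initial segment of an optimal order has at most $2^{\psi(X)}$ partial solutions.

We claim that $\psi$ is admissible. Only~\eqref{eq:adm} needs an argument. Order $W_j$ optimally, and append $Y\cap Q_j$ in the order inherited from an optimal order of $Y$. A variable that shares a table with $v\in Y\cap Q_j$ lies in $W_j\cup Q_j$. If it preceded $v$ in $Y$, it therefore still precedes $v$. So the term for $v$ is no larger than in $\psi(Y)$. Each $v\in Y$ lies in at most one $Q_j$, and~\eqref{eq:adm} follows.

\emph{Cheap cutsets.} Fix $c$ and put $y(v)=\delta(v\mid\{u\mid u<_cv\})$. By the splitting, $y$ sums to at most $\Lambda$ on every $E\in\mathcal T$. If $c$ is not a table, the closure property of $\widehat Z(t)$ gives $\psi(\widehat Z(t))\le\sum_{v\in\widehat Z(t)}y(v)$. By~\eqref{eq:prob}, the expectation of this sum is at most
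\[
48\sum_vx(v)y(v)=48\sum_{E\in\mathcal T}\gamma(E)\sum_{v\in E}y(v)\le48w\Lambda.
\]
If $c$ is a table, then its scope is a cutset, and the splitting gives $\psi(\vars(c))\le\Lambda$. So every constraint has a cutset of cost at most $48w\Lambda$, which we find by exhaustive search.

By Lemma~\ref{lem:iso}, for every nonempty $U$ some $W_e$ has cost at most $146w\Lambda$. We find it and an optimal order by exhaustive search, and list $S(W_e)$ by Lemma~\ref{lem:enum}. Lemma~\ref{lem:elim} now applies with $T=(2^nN)^{146w}$. \qed
\end{proof}

For the converse we send information along a flow of ears. Flows are also used for hardness in~\cite{Marx}. Here we must in addition ensure that the constraints carrying the flow have polynomial-time domain tests.

Let $\Gamma_0$ be the catalogue consisting of all tables, all explicitly listed unions of products of subdomains, and the three kinds of constraint introduced in the next proof. Its tables and unions of products have all their variables filterable.

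\begin{lemma}\label{lem:lower}
If $\HH$ is a recursively enumerable class of typed hypergraphs of unbounded ear width, then $\CSP(\HH,\Gamma_0)$ is $\mathrm{W}[1]$-hard.
\end{lemma}
\begin{proof}
We reduce from $k$-Clique on a graph $G$. Name its vertices by strings of $\ell=\lceil\log|V(G)|\rceil$ bits, and put $m=k\ell$. Call an $m$-bit string \emph{good} if it lists $k$ pairwise adjacent vertices. Enumerate $\HH$ until we find $H$ with a hyperedge $c$ such that $\tau=\tau(c)\ge k$.

By linear programming duality, the ears $p$ of $c$ have rational weights $\alpha_p\ge0$ of total $\tau$, such that the loads $\mu(v)=\sum_{p\ni v}\alpha_p$ sum to at most one on each $E\in\mathcal T$. All this is computable from $k$.

\emph{Case 1: $c$ is checked.} The first variable of every ear is itself an ear. Moving the weight there, we may assume that $\mu$ is supported on $\iv(c)$ and has total $\tau$. The domain of $v\in\iv(c)$ consists of all strings of $\lceil m\mu(v)/\tau\rceil$ bits and a symbol $*$. Other variables have only the empty string.

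On $c$ we place a \emph{wildcard constraint}. It accepts if some variable is $*$, or if the first $m$ bits of the concatenated values form a good string. A partial assignment that leaves a variable of $\iv(c)$ unassigned always extends, and any other can be evaluated directly. So the domain test with $F(c)=\emptyset$ is polynomial.

Every other constraint just forbids $*$ on its variables. It is a product of subdomains, written as a table where the typing requires. Each variable of $\iv(c)$ occurs in such a constraint, so the instance is satisfiable exactly when a good string exists. Domains and tables have at most $2^{\ell+n}+1$ members.

\emph{Case 2: $c$ is propagated.} Every ear now has two distinct ends. A random bipartition shows that we can split $\vars(c)$ into $A$ and $A'$ so that ears of total weight at least $\tau/2$ have one end in each part. Take $\lceil2m\alpha_p/\tau\rceil$ copies of each such ear and keep $m$ copies in all. Send one unit along each copy, from $A$ to $A'$, through $\inc-c$. Cancel directed cycles, including those of length two.

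This leaves an acyclic integral flow of value $m$, with supplies in $A$ and demands in $A'$. Let $b(v)$ be the supply plus the inflow at a variable $v$. If $c$ has $q$ ears, then $b(v)\le2m\mu(v)/\tau+q$. Give $v$ the domain $\{0,1\}^{b(v)}$. Match its bit positions bijectively with the units entering it, counting supply, and also with the units leaving it, counting demand.

On each $f\neq c$ we place a \emph{string equality}. Concatenate the bits sent to $f$, variable by variable. Do the same for the bits received from $f$, and require the two strings to be equal. No variable both sends to and receives from $f$, as the flow is acyclic. The constraint is thus a conjunction of binary constraints, one for each sender and receiver whose segments overlap. These pairs form a forest: the segment that ends first overlaps at most one other, and we can delete it and repeat. The domain test, with all variables filterable, is therefore a binary CSP on a forest, and is polynomial.

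Following the units of flow partitions all bit positions into $m$ sequences, each leading from a supplied bit to a demanded bit. The string equalities hold exactly when each sequence is constant. Let $\sigma$ and $\sigma'$ be the strings of supplied and demanded bits, both ordered by these sequences.

On $c$ we place a \emph{comparison constraint}, which accepts if $\sigma\neq\sigma'$ or $\sigma$ is good. The instance is then satisfiable exactly when a good string exists. For the domain test, take any nonempty subdomains. Suppose that one of them has two values that differ in a supplied or demanded bit. Fix the other variables arbitrarily. No variable contributes to both strings, so one of the two values makes $\sigma\neq\sigma'$, and the test succeeds. Otherwise both strings are determined, and we evaluate the constraint. So all its variables are filterable.

For $E\in\mathcal T$ we have $\sum_{v\in E}b(v)\le2\ell+nq$. Hence the domains, and the string equalities that must be written as tables, have at most $2^{2\ell+nq}$ members. In both cases the reduction takes time polynomial in $|V(G)|$ times a computable function of $k$. \qed
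\end{proof}

\begin{theorem}\label{thm:dich}
Let $\HH$ be a recursively enumerable class of typed hypergraphs. If $\HH$ has bounded submodular width and bounded ear width, then $\CSP(\HH,\Gamma)$ is in $\mathrm{FPT}$ for every catalogue $\Gamma$. Otherwise $\CSP(\HH,\Gamma_0)$ is not in $\mathrm{FPT}$, assuming ETH.
\end{theorem}
\begin{proof}
For the first claim, combine Lemma~\ref{lem:upper} with Theorem~\ref{thm:known}(2). If ear width is unbounded, use Lemma~\ref{lem:lower}. If submodular width is unbounded, use Theorem~\ref{thm:known}(2), since classic instances are over $\Gamma_0$ and fit every typing of their hypergraph. \qed
\end{proof}

When all hyperedges are propagated, we obtain polynomial time and a purely combinatorial criterion. We use Gallai's theorem~\cite{Gallai}: for a vertex set $A$ in a graph, either there are $k+1$ vertex-disjoint paths, each joining two distinct vertices of $A$, or at most $2k$ vertices meet all such paths.

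\begin{theorem}\label{thm:gac}
Let $\HH$ be a recursively enumerable class of hypergraphs with all hyperedges propagated. Suppose that for some constant $k$,
\begin{enumerate}
\item all incidence graphs have treewidth at most $k$, and
\item no hyperedge has more than $k$ vertex-disjoint ears.
\end{enumerate}
Then $\CSP(\HH,\Gamma)$ is solvable in polynomial time for every catalogue $\Gamma$. If there is no such $k$, then $\CSP(\HH,\Gamma_0)$ is not in $\mathrm{FPT}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}
\begin{proof}
Suppose that $k$ exists. Gallai's theorem, applied to $G_c$ and $\vars(c)$, gives each constraint a cutset of size at most $2k$. We find these by exhaustive search and apply Theorem~\ref{thm:given} with $K=N^{2k}$. To answer a query, introduce for each table a variable ranging over its rows, and require it to agree with each variable of that table. This is a binary instance on the incidence graph, so Theorem~\ref{thm:known}(1) applies.

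If the number of disjoint ears is unbounded, then so is the ear width, because $\mathcal T$ consists of singletons. Lemma~\ref{lem:lower} applies.

If incidence treewidth is unbounded, we use unions of products, as Chen and Grohe~\cite{CG} do. Consider a binary instance on the incidence graph of a member of $\HH$, which we can find by enumeration. For each hyperedge $c$ and each value $a$ of the node $c$, form the product over $v\in\vars(c)$ of the sets of values compatible with $a$. Place the union of these products on $c$. The resulting instance is over $\Gamma_0$ and is satisfiable exactly when the binary instance is. Theorem~\ref{thm:known}(3) completes the proof. \qed
\end{proof}

\section{Summary and Future Work}

To lift a structural restriction to global constraints, sparsity is needed only on a cutset of each constraint. The cutsets may cross, because at every stage some constraint can be isolated from all of them at small cost. The fractional version of this idea, together with submodular width, characterizes fixed-parameter tractability for recursively enumerable classes of typed hypergraphs under ETH.

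We leave two questions open. The first is whether the quasi-polynomial bound in Theorem~\ref{thm:find} can be made polynomial when the cutsets are neither local nor supplied. The second is whether the reduction for bounded ear width in Lemma~\ref{lem:upper} can be carried out in polynomial time.

\end{document}
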